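\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Sharp Multivariate Yitzhaki Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression coefficient is usually read as an average of the marginal effects of a treatment, with the controls held fixed. The multivariate Yitzhaki theorem of Kunievsky (2025) justifies this reading when the mean treatment is linear in the controls. Otherwise it gives weights that sum to less than one, together with a bias term. We find the decomposition with the smallest possible bias. Given a bound on the curvature of the outcome in the controls and a bound, possibly infinite, on the heterogeneity of marginal effects, we construct nonnegative weights that sum to one and minimize the worst-case bias. No other such weights do better, even if they may depend on the outcome. The minimal bias is the value of a transport problem that involves only the regressors, and it determines the exact range of the coefficient. It can be finite when the worst-case distance to the usual variance-weighted effect is infinite. We also bound its heterogeneity component in closed form, with an optimal constant.
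\end{abstract}

\section{Introduction}

Empirical researchers often summarize the effect of a treatment $T$ on an outcome $Y$ by the coefficient $\beta$ on $T$ in a linear regression with controls $X$. Few of them believe that $\E[Y\mid T,X]$ is linear. The usual defense is that $\beta$ still averages the marginal effects of $T$ with \emph{convex} weights, that is, weights that are nonnegative and sum to one. Without controls, this is a theorem of \citet{Yitzhaki}.

\citet[Proposition 1]{Kunievsky} extends the theorem to regressions with controls. If $\E[T\mid X]$ is linear, then $\beta$ equals a convex average called the Naive Regression-Weighted Effect (NRWE). If not, $\beta$ is an attenuated NRWE plus a misspecification term. That decomposition compares $\beta$ with one particular average, so a large discrepancy has two possible explanations. The coefficient may be far from every average of marginal effects, or it may be a perfectly good average with different weights.

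This paper separates the two. We construct the \emph{Matched Regression-Weighted Effect} (MRWE), a convex average whose weights come from pairing units below their fitted treatment with units above it. Suppose that the curvature of the conditional expectation in the controls is at most $\kappa$, and that marginal effects differ from one another by at most $h\le\infty$. Our main result, Proposition \ref{main}, shows that $\beta$ lies within a distance $K(\kappa,h)$ of the MRWE, where $K(\kappa,h)$ is the cost of the cheapest pairing. It also shows that this is the smallest worst-case distance that any convex weights can achieve. The treatment may be continuous, discrete or mixed, and there may be any number of controls. When $\E[T\mid X]$ is linear, the distance is zero and the MRWE is the NRWE.

Three further results make the bound usable. The first describes when it stays finite without any bound on effect heterogeneity. The second bounds it in closed form, with a heterogeneity constant that cannot be improved. The third shows that it can be estimated without estimating $\E[T\mid X]$.

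Weighted-average representations with controls appear in \citet{AK99}, \citet{GP} and \citet{Ishimaru}. The need for a linear conditional mean, if the representation is to be exact and convex for all outcomes, is known from \citet{Blandhol} and \citet{KPM}. The closest regression result is Proposition 7 of \citet{KPM}. It allows a nonlinear $\E[T\mid X]$ when the outcome at a baseline treatment level is linear in the controls, but its weights can be negative. These results do not say how close $\beta$ is to a convex average once the exact conditions fail.

A second literature bounds the bias for a target chosen in advance. \citet{AK21} do so under smoothness restrictions, and \citet{Choi} bounds the gap between $\beta$ and the effect on the treated by a Wasserstein distance. Both consider a binary treatment. \citet{dCDH} ask how much heterogeneity can reverse the sign of a fixed effects coefficient, and \citet{Vilfort} chooses weights that minimize the worst-case disagreement with other weighted estimands. \citet{CZ} study the unit-level weights of a regression and the covariate profile they imply. Here the estimand $\beta$ is fixed, and we optimize over all convex targets.

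Our main tool comes from \citet{BB}, who prove a transport duality for functions with a bounded Hessian; see also \citet{Bol}. The plans with two martingale constraints and the quadratic cost used below are theirs, and the case $h=0$ of our duality on $\RR^d$ is their Theorem 1.1. Like them, we use the smoothing effect of convex envelopes \citep{ALM}. We add an ordered treatment coordinate, which turns a plan into Yitzhaki weights, and we prove the duality for functions that are monotone in this coordinate and smooth in the others.

\section{The Univariate Case}

Let $m(t)=\E[Y\mid T=t]$. Yitzhaki's theorem says that the slope of the regression of $Y$ on $T$ is
\[
\beta=\int m'(t)\,\frac{\cov(T,\one\{T>t\})}{\var(T)}\,dt .
\]
One way to see this is by matching. Give each unit a mass $|T-\E T|/\var(T)$. The units below the mean have the same total mass as the units above it, so the two groups can be paired. If $\gamma$ is the resulting measure on pairs $(t_-,t_+)$, then
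\[
\beta=\int\big[m(t_+)-m(t_-)\big]\,d\gamma=\int\!\!\int_{t_-}^{t_+}m'(t)\,dt\,d\gamma .
\]
Every pair has $t_-<t_+$, and the weight at $t$ is the mass of the pairs that straddle $t$.

With controls, the two groups lie below and above the \emph{fitted} treatment, and two things can go wrong. Partners may have different controls, and a pair may have $t_->t_+$. We will see that these two defects account exactly for the unavoidable bias.

\section{The Matched Regression-Weighted Effect and Multivariate Regression}

Let $X\in\RR^d$ collect the nonconstant controls; all regressions include an intercept. We assume throughout that $\E T^2<\infty$, that $\E|X|^4<\infty$, and that $(T,X)$ has a nonsingular covariance matrix. We call the law of $(T,X)$ the \emph{design}. Let $L(X)$ be the linear projection of $T$ on $(1,X)$, and write
\[
R=T-L(X),\qquad \mu(X)=\E[T\mid X],\qquad U=T-\mu(X),\qquad \Delta(X)=\mu(X)-L(X).
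\]
Their standard deviations are $\sigma_R,\sigma_\mu,\sigma_U,\sigma_\Delta$. Thus $\sigma_R^2=\sigma_U^2+\sigma_\Delta^2$ and $\sigma_\Delta\le\sigma_\mu$. If $\E[Y\mid T,X]=m(T,X)$, the Frisch--Waugh--Lovell theorem gives the coefficient on $T$ as
\[
\beta(m)=\E[R\,m(T,X)]/\sigma_R^2 .
\]
In this notation, the theorem of \citet{Kunievsky} reads
\begin{equation}\label{old}
\beta=\frac{\sigma_U^2}{\sigma_R^2}\,\mathrm{NRWE}+\frac{\cov(Y,\Delta(X))}{\sigma_R^2},
\end{equation}
where
\[
\mathrm{NRWE}=\frac1{\sigma_U^2}\,\E\int\partial_tm(t,X)\,\cov(T,\one\{T>t\}\mid X)\,dt .
\]

We regard $m$ as a function on $\RR\times\Omega$, where $\Omega=\RR^d$. When $d=1$, we also allow $\Omega$ to be any closed interval that contains the support of $X$. Off the support of $(T,X)$, $m$ may be a structural response function or any other extension of the conditional expectation.

For $\kappa>0$ and $0\le h<\infty$, let $\M(\kappa,h)$ be the class of continuous $m$ with two properties:
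\begin{enumerate}
\item \emph{Curvature.} For every $t$, the gradient of $m(t,\cdot)$ is $\kappa$-Lipschitz.
\item \emph{Heterogeneity.} The slopes $[m(t',x)-m(t,x)]/(t'-t)$, over all $t\ne t'$ and all $x$, lie in one interval of length $h$.
\end{enumerate}
Let $\M(\kappa,\infty)$ be the union of these classes over $h$. Adding a linear function of $(t,x)$ leaves each class unchanged, so $\kappa$ and $h$ measure only departures from the linear model.

To define matchings, split the design by the sign of the residual. With $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, put
\[
\nu_\pm(S)=\E\big[R_\pm\one\{(T,X)\in S\}\big]/\sigma_R^2 .
\]
A \emph{matching} is a finite measure $\gamma$ on tuples $(t_-,x_-,t_+,x_+,z)$, where the subscripts label the two partners and $z\in\Omega$ is the covariate value at which they are compared. We require that $(t_\pm,x_\pm)$ has marginal $\nu_\pm$, that $\int|z|^2d\gamma<\infty$, and that for both signs
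\begin{equation}\label{mart}
\int\varphi(t_\pm,x_\pm)\,(z-x_\pm)\,d\gamma=0\qquad\text{for all bounded measurable }\varphi .
\end{equation}
In words, the comparison points of each unit average to that unit's own covariates. The two defects of a matching are measured by
\[
C(\gamma)=\frac12\int\big(|z-x_-|^2+|z-x_+|^2\big)\,d\gamma,
\qquad
N(\gamma)=\int\max(t_--t_+,0)\,d\gamma .
\]
Define measures $w^+$ and $w^-$ on $\RR\times\Omega$ by
\[
\int\varphi\,dw^+=\int_{\{t_-<t_+\}}\int_{t_-}^{t_+}\varphi(t,z)\,dt\,d\gamma,
\qquad
\int\varphi\,dw^-=\int_{\{t_+<t_-\}}\int_{t_+}^{t_-}\varphi(t,z)\,dt\,d\gamma .
\]
Since $\int(t_+-t_-)\,d\gamma=\E[RT]/\sigma_R^2=1$, their masses are $1+N(\gamma)$ and $N(\gamma)$. Hence $w_\gamma=w^+/(1+N(\gamma))$ is a probability measure. Finally, with the convention $\infty\cdot0=0$, let
\begin{equation}\label{K}
K(\kappa,h)=\inf_\gamma\ \big\{\kappa\,C(\gamma)+h\,N(\gamma)\big\}.
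\end{equation}
When this value is finite, we fix a minimizer $\gamma^*$ and define
\[
\mathrm{MRWE}=\int\partial_tm\,dw_{\gamma^*}.
\]
Its weights are convex and do not depend on the outcome.

\subsection{The Sharp Decomposition}

\begin{prop}[Sharp Multivariate Yitzhaki Theorem]\label{main}
Let $\kappa>0$ and $0\le h\le\infty$.
\begin{enumerate}
\item[(i)] Let $\gamma$ be a matching, and let $m$ be measurable and locally absolutely continuous in $t$. Whenever the integrals converge absolutely, as they do for $m\in\M(\kappa,\infty)$,
\begin{align*}
\beta(m)={}&\underbrace{\int\partial_tm\,dw_\gamma}_{\text{Convex Average}}
+\underbrace{N(\gamma)\int\partial_tm\,dw_\gamma-\int\partial_tm\,dw^-}_{\text{Heterogeneity Bias}}\\
&+\underbrace{\int\big[m(t_+,x_+)-m(t_+,z)\big]d\gamma-\int\big[m(t_-,x_-)-m(t_-,z)\big]d\gamma}_{\text{Curvature Bias}} .
\end{align*}
\item[(ii)] $K(\kappa,h)$ is finite if $h<\infty$. Whenever it is finite, the infimum in \eqref{K} is attained, and
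\[
|\beta(m)-\mathrm{MRWE}|\le K(\kappa,h)\qquad\text{for all }m\in\M(\kappa,h).
\]
\item[(iii)] The bound cannot be improved. We have
\begin{equation}\label{dual}
K(\kappa,h)=\sup\{-\beta(m):\ m\in\M(\kappa,h)\text{ is nondecreasing in }t\},
\end{equation}
and the supremum is attained if $h<\infty$. Moreover,
\begin{equation}\label{minimax}
K(\kappa,h)=\inf_w\sup_{m}\Big|\beta(m)-\int\partial_tm\,dw\Big|
=\sup_{m}\inf_w\Big|\beta(m)-\int\partial_tm\,dw\Big| .
\end{equation}
Here $m$ ranges over $\M(\kappa,h)$ and $w$ over all probability measures on $\RR\times\Omega$, subject to $\partial_tm$ existing $w$-almost everywhere.
\end{enumerate}
\end{prop}

The proof is in the Appendix. The main step is \eqref{dual}, which builds from the transport problem an outcome that has no negative marginal effect and yet has coefficient $-K(\kappa,h)$.

Unlike \eqref{old}, the decomposition has no attenuation, and both of its bias terms vanish in the linear model. The NRWE is one of the competitors in \eqref{minimax}, so its worst-case distance from $\beta$ is never smaller than that of the MRWE. Section \ref{examples} gives designs in which the first distance is infinite and the second is finite. The last expression in \eqref{minimax} shows that knowing $m$ before choosing the weights would not reduce the worst case.

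\begin{corollary}\label{cor}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] As $m$ ranges over the members of $\M(\kappa,\infty)$ whose slopes in $t$ lie in $[a,b]$, the set of values of $\beta(m)$ is exactly
\[
\big[\,a-K(\kappa,b-a),\ b+K(\kappa,b-a)\,\big].
\]
\item[(ii)] For any $h$, $K(\kappa,h)=0$ if and only if $\E[T\mid X]$ is linear. In that case both bias terms vanish at $\gamma^*$, with no smoothness in $x$ required, and the MRWE equals the NRWE.
\end{enumerate}
\end{corollary}

Thus $K(\kappa,h)$ is the exact threshold for reading the sign of a coefficient. If $\beta>K(\kappa,h)$, some marginal effects must be positive. No lower threshold has this property over $\M(\kappa,h)$.

\begin{remark}
The proof of Proposition \ref{main} uses only that $q=R/\sigma_R^2$ satisfies $\E q=0$, $\E[qX]=0$, $\E[qT]=1$ and $\E[|q|(1+|T|+|X|^2)]<\infty$. It therefore covers any estimand $\E[q(T,X)Y]$ with these properties, such as the coefficient on $T$ after powers and interactions of the controls have been added.
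\end{remark}

\subsection{Why the MRWE Is a Useful Benchmark}

We give three properties of the benchmark. The first concerns $h=\infty$, where the dependence of the outcome on $T$ may be arbitrarily nonlinear, as in Yitzhaki's theorem. Only matchings with $N(\gamma)=0$ are then allowed. So $K(\kappa,\infty)=\kappa K(1,\infty)$, and one set of weights is optimal for every $\kappa$. To see when such weights exist, define
\[
A(t)=\E[R\,\one\{T>t\}]/\sigma_R^2,\qquad B(t)=\E[RX\one\{T>t\}]/\sigma_R^2 ,
\]
and let $c(t)=B(t)/A(t)$ where $A(t)>0$. The functions $A$ and $B$ are the coefficients on $T$ when the outcome is replaced by $\one\{T>t\}$ and by $X\one\{T>t\}$. For a binary treatment, $c$ is the implied covariate profile of \citet{CZ}.

\begin{prop}[Unrestricted Heterogeneity]\label{unrestricted}\leavevmode
\begin{enumerate}
\item[(i)] If $K(1,\infty)<\infty$, then
\begin{equation}\label{cone}
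A(t)\ge0\quad\text{and}\quad B(t)\in A(t)\,\Omega\qquad\text{for all }t.
\end{equation}
Under the MRWE weights for $h=\infty$, $t$ has density $A$, and $z$ has conditional mean $c(t)$.
\item[(ii)] If $T$ takes finitely many values, \eqref{cone} is also sufficient for $K(1,\infty)<\infty$.
\item[(iii)] Suppose that $T$ has no atoms, and let $I$ be the interior of the convex hull of its support. Suppose that $A>0$ and $c\in\Omega$ on $I$, and that $\E[|R|\,|c(T)|^2]<\infty$. Then every continuously differentiable $m\in\M(\kappa,\infty)$ satisfies
\begin{equation}\label{curve}
\beta(m)=\int_I\partial_tm(t,c(t))\,A(t)\,dt+\frac{\E[R\,r(T,X)]}{\sigma_R^2},
\end{equation}
where $r(t,x)=m(t,x)-m(t,c(t))-\nabla_xm(t,c(t))'(x-c(t))$. Consequently
\[
K(1,\infty)\le\frac{\E\big[|R|\,|X-c(T)|^2\big]}{2\sigma_R^2}<\infty .
\]
\end{enumerate}
\end{prop}

\citet{Kunievsky} observes that $\beta$ can differ from the NRWE even when $m(t,x)=f(t)+\eta'x$. If $K(1,\infty)<\infty$, that discrepancy is due entirely to the choice of weights, since $\beta$ equals the MRWE. By \eqref{mart}, the same is true when $\eta$ depends on $t$, provided the integrals converge. If instead $A$ is negative somewhere, the identity $\beta(f)=\int f'A\,dt$ shows that an increasing $f$ can have a negative coefficient.

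The second property is a bound that requires no matching. Let
\[
Z=\sup\big\{\E[\Delta(X)\phi(X)]:\ \nabla\phi\text{ is 1-Lipschitz on }\Omega\big\}\big/\sigma_R^2 .
\]
This is the largest coefficient that an outcome of unit curvature can produce when $T$ has no effect at all. Taylor's formula gives $Z\le\E[|\Delta(X)|\,|X-\E X|^2]/(2\sigma_R^2)$. With one control it gives the exact value $Z=\sigma_R^{-2}\int|\E[R\,(X-s)_+]|\,ds$.

\begin{prop}[The Price of Convex Weights]\label{price}\leavevmode
\begin{enumerate}
\item[(i)] For every design and every $h<\infty$,
\[
\kappa Z\ \le\ K(\kappa,h)\ \le\ \kappa Z+h\,\bar N,
\qquad
\bar N=\frac{\sigma_\Delta(\sigma_\mu-\sigma_\Delta)}{2(\sigma_U^2+\sigma_\Delta^2)} .
\]
\item[(ii)] At no value of $(\sigma_U,\sigma_\Delta,\sigma_\mu)$ can $\bar N$ be replaced by a smaller number, even with one control.
\item[(iii)] Suppose that for some constant $t_0$, almost surely,
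\[
\E[R\,\one\{T<t_0\}\mid X]\le0\le\E[R\,\one\{T>t_0\}\mid X].
\]
Then $K(\kappa,h)=\kappa Z$ for all $h\le\infty$.
\end{enumerate}
\end{prop}

For example, suppose the controls explain 30 percent of the variance of $T$ linearly and 31 percent nonparametrically. Then $\bar N<0.033$, so heterogeneity adds at most 3.3 percent of the range of marginal effects to the bound. The proof uses baseline weights of the type in \citet[Proposition 7]{KPM}. It shows that $\bar N$ is the sharp bound on their total negative mass when the baseline is $\E T$.

The third property is that the bound can be computed from the regressors alone. Proposition \ref{main} applies to the empirical design, with sample residuals $\hat R_k$. Let $i$ index the negative residuals and $j$ the positive ones. By Jensen's inequality, one comparison point per pair suffices. The sample value $\hat K(\kappa,h)$ is therefore the minimum of
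\[
\sum_{i,j}p_{ij}\Big[\frac\kappa2|z_{ij}-X_i|^2+\frac\kappa2|z_{ij}-X_j|^2+h\,(T_i-T_j)_+\Big]
\]
over $p_{ij}\ge0$ and $z_{ij}\in\Omega$, subject to
\[
\sum_jp_{ij}(1,z_{ij})=\frac{|\hat R_i|}{\sum_k\hat R_k^2}(1,X_i),
\qquad
\sum_ip_{ij}(1,z_{ij})=\frac{|\hat R_j|}{\sum_k\hat R_k^2}(1,X_j).
\]
As in \citet{Bol}, the program is convex in $(p_{ij},p_{ij}z_{ij})$. In a random sample of any size, its value is the exact worst-case bias of least squares for the sample MRWE, conditional on the regressors.

\begin{prop}[Estimation of the Bound]\label{estimation}
Under i.i.d.\ sampling and for $h<\infty$, $\hat K(\kappa,h)\to K(\kappa,h)$ almost surely.
\end{prop}

\subsection{Numerical Illustration}\label{examples}

Table \ref{tab} reports exact values for three designs with one control and $\Omega=\RR$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & & & \multicolumn{2}{c}{Worst-case distance from $\beta$}\\
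Design & $\sigma_U^2/\sigma_R^2$ & $Z$ & NRWE & MRWE\\
\midrule
Quadratic assignment & $1/3$ & $1/3$ & $\infty$ & $1/3$\\
Threshold assignment & $0$ & $1/6$ & undefined & $1/6$\\
Four points & $225/236$ & $1/118$ & $\infty$ & $11/354$\\
\bottomrule
\end{tabular}
\caption{Worst cases are over $\M(1,\infty)$, so the last column is $K(1,\infty)$. The ratio $\sigma_U^2/\sigma_R^2$ is the total weight on marginal effects in \eqref{old}.}\label{tab}
\end{table}

In the first design, $T=X^2-1+U$, with $X$ and $U$ independent standard normals. Then $R=T$ and $\sigma_R^2=3$. Since $\E[(X^2-1)\phi(X)]=\E\phi''(X)$, we have $Z=1/3$, and Proposition \ref{price}(iii) applies with $t_0=0$. For $m=t^2$ the NRWE is $0$, while $\beta=\E T^3/3=8/3$. The gap stays positive if $t^2$ is continued linearly outside a large interval. All multiples of that function belong to $\M(1,\infty)$, so the worst-case gap is infinite. For each of them, $\beta$ equals the MRWE.

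In the second design, $X$ is uniform on $[-1,1]$ and $T=\one\{X>0\}$. The treatment does not vary given $X$, so \eqref{old} assigns the whole coefficient to misspecification. Here $L(x)=1/2+3x/4$ and $\sigma_R^2=1/16$. Hence
\begin{align*}
\beta(m)&=\int_0^1(4-6x)\big[m(1,x)-m(0,-x)\big]dx\\
&=m(1,0)-m(0,0)-\int_0^1s(1-s)^2\big[\partial_x^2m(1,s)-\partial_x^2m(0,-s)\big]ds .
\end{align*}
The last integral is at most $\kappa/6$ in absolute value, with equality for $m=\kappa x|x|/2$. This is the familiar bias calculation for local linear regression \citep{AK20}. By \eqref{dual}, $K(\kappa,h)=\kappa/6$ for all $h$, so the effect at the cutoff is an optimal convex reading of $\beta$.

In the third design, $(T,X)$ is uniform on $(1,2)$, $(1,0)$, $(2,1)$ and $(16,2)$. Then $L(x)=4x$, and the residuals $-7,1,-2,8$ have squares that sum to $118$. A function $\phi(x)$ has coefficient $[\phi(0)-2\phi(1)+\phi(2)]/118$, so $Z=1/118$. The requirement $N(\gamma)=0$ and condition \eqref{mart} force the following pairs:
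\begin{center}
\begin{tabular}{cccc}
\toprule
$(t_-,x_-)$ & $(t_+,x_+)$ & Mass & Mean of $z$\\
\midrule
$(1,2)$ & $(1,0)$ & $1/118$ & $0$\\
$(2,1)$ & $(16,2)$ & $2/118$ & $1$\\
$(1,2)$ & $(16,2)$ & $6/118$ & $7/3$\\
\bottomrule
\end{tabular}
\end{center}
The cost is smallest when $z$ equals its mean in each row, which gives $K(1,\infty)=(2+1+2/3)/118=11/354$. This exceeds $Z$, so the two sources of bias interact: heterogeneity raises the bound even though $A\ge0$. The function $m=\min(t,2)$ has $\beta=6/118$ and NRWE $1/15$, and its multiples make the gap between them unbounded.

This design also shows why the weights must be allowed to leave the support. On $[1,2)$ we have $c(t)=7/3$, while $X\le2$. By Proposition \ref{unrestricted}(i), confining the problem to $\Omega=[0,2]$ makes $K(1,\infty)$ infinite.

\section{Conclusion}

Proposition \ref{main} gives the exact worst-case distance between a regression coefficient and the convex averages of marginal effects, together with weights that attain it. A researcher can report $\hat K(\kappa,h)$ next to the coefficient, for several values of $\kappa$ and $h$, to show how much nonlinearity the usual interpretation can withstand.

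The result has limits. The bounds $\kappa$ and $h$ are assumptions, and $\kappa$ depends on how the controls are scaled. The optimal weights may involve covariate values outside the support, where $m$ is not identified. For a continuous treatment and $h=\infty$, the exact criterion for a finite bound is the existence of a matching with $N(\gamma)=0$. The explicit necessary and sufficient conditions in Proposition \ref{unrestricted} do not coincide in that case.

\appendix
\section{Appendix}

Translate $X$ so that $\E X=0$; the origin is then interior to $\Omega$. For $h<\infty$, let $\M_0$ be the set of $m\in\M(\kappa,h)$ whose slopes in $t$ lie in $[0,h]$. We use the standard fact that a continuous $\phi$ on $\Omega$ has a $\kappa$-Lipschitz gradient if and only if both $\kappa|x|^2/2+\phi$ and $\kappa|x|^2/2-\phi$ are convex. In that case,
\begin{equation}\label{taylor}
|\phi(z)-\phi(x)-\nabla\phi(x)'(z-x)|\le\kappa|z-x|^2/2 .
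\end{equation}

\subsection{Proof of Proposition \ref{main}}

We need two lemmas. The second is the known smoothing property of convex envelopes, which we prove for completeness.

\begin{lemma}\label{compact}
Let $\gamma_n$ be matchings of finite measures $\nu^n_\pm$ that converge weakly to $\nu_\pm$. Suppose that $\int|x|^2d\nu^n_\pm$ and $C(\gamma_n)$ are bounded. Then a subsequence converges weakly to a matching $\gamma$ of $\nu_\pm$. Along it, $C(\gamma)\le\liminf C(\gamma_n)$ and $N(\gamma)\le\liminf N(\gamma_n)$.
\end{lemma}

\begin{proof}
The masses and the second moments of $x_-$, $x_+$ and $z$ are bounded, and the marginals $\nu_\pm^n$ are tight. So a subsequence has a weak limit $\gamma$, which has marginals $\nu_\pm$ and satisfies $\int|z|^2d\gamma<\infty$. The variables $z-x_\pm$ are uniformly integrable. Hence \eqref{mart} passes to the limit for bounded continuous $\varphi$, and therefore holds for bounded measurable $\varphi$. The two inequalities hold because the integrands of $C$ and $N$ are continuous and nonnegative.
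\end{proof}

\begin{lemma}\label{envelope}
Let $F(z)-\kappa|z|^2$ be the minimum of finitely many affine functions, and let $G$ be the greatest convex function on $\Omega$ below $F$. Then $G(z)-\kappa|z|^2/2$ has a $\kappa$-Lipschitz gradient.
\end{lemma}

\begin{proof}
$F$ is bounded below, so $G$ is finite. It suffices to show that $H(z)=G(z)-\kappa|z|^2$ is continuous and concave.

Let $\Omega=\RR^d$. Then $G$ is continuous, and $G(z)$ is the infimum of $\sum_k\lambda_kF(z_k)$ over convex combinations $z=\sum_k\lambda_kz_k$. For any such combination and any $u$,
\[
G(z+u)+G(z-u)\le\sum_k\lambda_k\big[F(z_k+u)+F(z_k-u)\big]\le2\sum_k\lambda_kF(z_k)+2\kappa|u|^2 .
\]
Taking the infimum shows that $H$ is midpoint concave, and hence concave.

Let $\Omega$ be a closed interval. At a finite endpoint $e$, a sufficiently steep line through $(e,F(e))$ lies below $F$, so the convex function $G$ is continuous there too. Let $z$ be interior. If $G(z)<F(z)$, then $G$ is affine near $z$, since otherwise a short chord would give a larger convex minorant. If $G(z)=F(z)$, one of the affine functions defining $F$ lies above $H$ and touches it at $z$. In both cases, $H$ lies locally below a line that touches it at $z$. If $H$ were not concave, $H$ minus some chord would have a negative minimum on the interval of that chord. At the largest minimizer, the touching line for this difference would be horizontal. The difference would then be constant nearby, a contradiction.
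\end{proof}

\paragraph{Step 1: the decomposition and the upper bound.}
The marginal conditions give $\beta(m)=\int[m(t_+,x_+)-m(t_-,x_-)]\,d\gamma$. Add and subtract $m(t_+,z)-m(t_-,z)$. By the fundamental theorem of calculus, its integral is
\[
\int\partial_tm\,dw^+-\int\partial_tm\,dw^-=(1+N(\gamma))\int\partial_tm\,dw_\gamma-\int\partial_tm\,dw^- .
\]
This proves the identity in (i). If $m\in\M(\kappa,\infty)$, then $\partial_tm$ is bounded and $|m(t,x)|$ is at most a constant times $1+|t|+|x|^2$. So all the integrals converge.

Now let $m\in\M(\kappa,h)$. The measures $N(\gamma)w_\gamma$ and $w^-$ both have mass $N(\gamma)$, so the heterogeneity bias is at most $hN(\gamma)$ in absolute value. By \eqref{taylor}, the functions $\nabla_xm(t_\pm,x_\pm)'(z-x_\pm)$ are integrable. Their integrals vanish, by \eqref{mart} and truncation. By \eqref{taylor} again, the curvature bias is at most $\kappa C(\gamma)$ in absolute value. Thus
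\begin{equation}\label{weak}
\Big|\beta(m)-\int\partial_tm\,dw_\gamma\Big|\le\kappa C(\gamma)+hN(\gamma).
\end{equation}
In particular, $-\beta(m)\le K(\kappa,h)$ whenever $m$ is also nondecreasing in $t$.

\paragraph{Step 2: an extremal outcome exists.}
In Steps 2--4, let $h<\infty$ and $D=\sup_{m\in\M_0}\{-\beta(m)\}$. Subtracting an affine function of $x$ does not change $\beta(m)$. So by \eqref{taylor} we may restrict the supremum to
\[
\mathcal F=\{m\in\M_0:\ |m(t,x)|\le h|t|+\kappa|x|^2/2\ \text{ for all }t,x\}.
\]
This bound and \eqref{taylor} control $\nabla_xm(t,0)$ locally uniformly in $t$. Hence $\mathcal F$ is locally equi-Lipschitz. Its defining conditions are preserved by pointwise limits, so it is compact for locally uniform convergence. By dominated convergence, $\beta$ is continuous on $\mathcal F$. Therefore $D$ is finite and attained.

\paragraph{Step 3: duality for finitely many points.}
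Consider any measures $\tilde\nu_-=\sum_ip_i\delta_{(s_i,x_i)}$ and $\tilde\nu_+=\sum_jq_j\delta_{(t_j,y_j)}$ with finite support in $\RR\times\Omega$. We claim that, over their matchings,
\begin{equation}\label{finite}
\inf_\gamma\{\kappa C(\gamma)+hN(\gamma)\}\le\sup_{m\in\M_0}\int m\,d(\tilde\nu_--\tilde\nu_+).
\end{equation}
Put
\[
k_{ij}(z)=\frac\kappa2|z-x_i|^2+\frac\kappa2|z-y_j|^2+h(s_i-t_j)_+ .
\]
For an array $b=(b_i^-,b_j^+)$ of vectors in $\RR^{1+d}$, let $V(b)$ be the infimum of $\sum_{ij}\int k_{ij}\,d\gamma_{ij}$ over finite measures $\gamma_{ij}$ on $\Omega$ with finite second moments such that
\[
\sum_j\int(1,z)\,d\gamma_{ij}=b_i^-,\qquad\sum_i\int(1,z)\,d\gamma_{ij}=b_j^+ .
\]
Set $V(b)=\infty$ if there are no such measures. The left side of \eqref{finite} is $V(b^0)$, where $b^0$ has entries $p_i(1,x_i)$ and $q_j(1,y_j)$.

The function $V$ is nonnegative, convex and positively homogeneous, with $V(0)=0$. It is also lower semicontinuous. Indeed, if $b^n\to b$ with bounded costs, the masses and second moments of the $\gamma_{ij}^n$ are bounded, and the argument of Lemma \ref{compact} applies. A function with these properties is the supremum of the linear functions below it \citep[Corollary 13.2.1]{Rock}. So it suffices to bound $\ell(b^0)$ by the right side of \eqref{finite} for each linear $\ell\le V$.

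Write $\ell(b)=\sum_i\alpha_i'b_i^--\sum_j\eta_j'b_j^+$, and define the affine functions $f_i(z)=\alpha_i'(1,z)$ and $g_j(z)=\eta_j'(1,z)$. Apply $\ell\le V$ to the array generated by $\gamma_{ij}=\delta_z$, with all other measures zero. This gives
\begin{equation}\label{feasible}
f_i(z)-g_j(z)\le k_{ij}(z)\qquad\text{for all }i,j\text{ and }z\in\Omega .
\end{equation}
Define
\[
F(t,z)=\frac\kappa2|z|^2+\min_j\Big\{g_j(z)+\frac\kappa2|z-y_j|^2+h(t-t_j)_+\Big\}.
\]
Let $G(t,\cdot)$ be the greatest convex function on $\Omega$ below $F(t,\cdot)$, and set $m(t,z)=G(t,z)-\kappa|z|^2/2$.

By Lemma \ref{envelope}, each $m(t,\cdot)$ has a $\kappa$-Lipschitz gradient. For $t<t'$ we have
\[
F(t,\cdot)\le F(t',\cdot)\le F(t,\cdot)+h(t'-t).
\]
Taking convex envelopes preserves order and commutes with adding constants, so $m$ satisfies the same inequalities. Hence $m\in\M_0$.

Since $G\le F$, we have $m(t_j,y_j)\le g_j(y_j)$. By \eqref{feasible}, the function
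\[
z\mapsto f_i(z)-\frac\kappa2|z-x_i|^2+\frac\kappa2|z|^2
\]
lies below $F(s_i,\cdot)$. It is affine, so it also lies below $G(s_i,\cdot)$. At $z=x_i$ this gives $m(s_i,x_i)\ge f_i(x_i)$. Therefore
\[
\ell(b^0)=\sum_ip_if_i(x_i)-\sum_jq_jg_j(y_j)\le\int m\,d(\tilde\nu_--\tilde\nu_+),
\]
which proves \eqref{finite}.

\paragraph{Step 4: general designs.}
Take increasingly fine finite partitions of $\RR\times\Omega$ that generate the Borel sets. Under each of $\nu_-$ and $\nu_+$, let $(t^n,x^n)$ be the mean of $(t,x)$ over its cell in the $n$th partition. Let $\nu_\pm^n$ be the images of $\nu_\pm$ under these maps. They are supported in $\RR\times\Omega$ because $\Omega$ is closed and convex. By martingale convergence, $t^n\to t$ in $L^1(\nu_\pm)$ and $x^n\to x$ in $L^2(\nu_\pm)$.

For $m\in\M_0$,
\[
\big|m(t,x)-m(t^n,x^n)-\nabla_xm(t^n,x^n)'(x-x^n)\big|\le h|t-t^n|+\frac\kappa2|x-x^n|^2 .
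\]
The gradient term integrates to zero on each cell. Hence $\int m\,d\nu_\pm^n\to\int m\,d\nu_\pm$ uniformly over $\M_0$. By \eqref{finite}, there are matchings $\gamma_n$ of $\nu^n_\pm$ with $\kappa C(\gamma_n)+hN(\gamma_n)\le D+o(1)$. Lemma \ref{compact} then gives a matching $\gamma^*$ of $\nu_\pm$ with cost at most $D$.

Step 1 gave $D\le K(\kappa,h)$. So $D=K(\kappa,h)$, and $\gamma^*$ is optimal. With \eqref{weak} and Step 2, this proves (ii) and \eqref{dual} for $h<\infty$.

\paragraph{Step 5: the case $h=\infty$.}
By Step 4, the right side of \eqref{dual} is $D_\infty=\sup_{h<\infty}K(\kappa,h)$, which is at most $K(\kappa,\infty)$. If $D_\infty=\infty$, there is nothing more to prove. Otherwise, let $\gamma_n$ be optimal for $h=n$. Then $\kappa C(\gamma_n)\le D_\infty$ and $N(\gamma_n)\le D_\infty/n$. Lemma \ref{compact} gives a matching with $N=0$ and $\kappa C\le D_\infty$. This matching is optimal, and $K(\kappa,\infty)=D_\infty$.

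\paragraph{Step 6: the minimax identity.}
By (ii), both expressions in \eqref{minimax} are at most $K(\kappa,h)$. For the reverse inequality, let $m\in\M(\kappa,h)$ be nondecreasing in $t$, and put $m_\varepsilon(t,x)=\varepsilon^{-1}\int_0^\varepsilon m(t+u,x)\,du$. Then $m_\varepsilon$ is nondecreasing in $t$, lies in $\M(\kappa,h)$, and converges uniformly to $m$. Its derivative in $t$ is continuous. Its gradient in $x$ is also continuous, because by \eqref{taylor} it is a locally uniform limit of continuous difference quotients.

So the supremum in \eqref{dual} may be taken over continuously differentiable functions. For such a function, every probability measure $w$ gives $\int\partial_tm\,dw\ge0$, and hence $|\beta(m)-\int\partial_tm\,dw|\ge-\beta(m)$. This proves \eqref{minimax}. \qed

\subsection{Proof of Corollary \ref{cor}}

(i) Let $h=b-a$. The MRWE lies in $[a,b]$, so Proposition \ref{main}(ii) places $\beta(m)$ in the stated interval. Steps 2 and 4 give $m^*\in\M_0$ with $\beta(m^*)=-K(\kappa,h)$. The functions $at+m^*$ and $bt-m^*$ attain the endpoints, and their convex combinations attain the points in between.

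(ii) The $x$-marginal of $\nu_+-\nu_-$ has density $\Delta/\sigma_R^2$ with respect to the law of $X$. If $K(\kappa,h)=0$, an optimal matching has $x_-=z=x_+$, so $\Delta(X)=0$ almost surely. Conversely, if $\Delta(X)=0$, then $\nu_-$ and $\nu_+$ have the same $x$-marginal. Couple them independently given $x$, and set $z=x$. This matching has $C=0$.

Any matching with $C=0$ has $t_-<L(z)<t_+$ almost everywhere. So it has $N=0$, which gives $K(\kappa,h)=0$, and both of its bias terms vanish. It also satisfies $\one\{t_-\le t<t_+\}=\one\{t_+>t\}-\one\{t_->t\}$. Therefore, for bounded measurable $\varphi$,
\[
\int\varphi\,dw_\gamma=\frac1{\sigma_R^2}\int\E\big[R\,\one\{T>t\}\,\varphi(t,X)\big]\,dt .
\]
Since $R=U$, these are the NRWE weights. \qed

\subsection{Proof of Proposition \ref{unrestricted}: Unrestricted Heterogeneity}

(i) Let $\gamma$ be a matching with $N(\gamma)=0$, so that $t_-\le t_+$ almost everywhere. The marginal conditions and \eqref{mart} give
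\[
A(t)=\int\one\{t_-\le t<t_+\}\,d\gamma,\qquad B(t)=\int z\,\one\{t_-\le t<t_+\}\,d\gamma .
\]
Since $\Omega$ is closed and convex, all the claims follow.

(ii) Let $T$ take the values $t_1<\dots<t_J$. Write $A_j=A(t_j)$, and choose $c_j\in\Omega$ with $B(t_j)=A_jc_j$. Set $A_0=0$ and $c_0=0$, and note that $A_J=0$. The signed measure
\[
\lambda_j(S)=\E[R\,\one\{T=t_j,\,X\in S\}]/\sigma_R^2-A_{j-1}\delta_{c_{j-1}}(S)+A_j\delta_{c_j}(S)
\]
has zero mass and zero first moment. Summation by parts gives
\[
\beta(m)=\sum_{j<J}A_j\big[m(t_{j+1},c_j)-m(t_j,c_j)\big]+\sum_{j}\int m(t_j,x)\,\lambda_j(dx).
\]
Let $m\in\M(1,\infty)$ be nondecreasing in $t$. The first sum is then nonnegative. By \eqref{taylor}, the second is at least $-\frac12\sum_j\int|x|^2d|\lambda_j|$, a finite constant that does not depend on $m$. Now apply \eqref{dual}.

(iii) The functions $A$ and $B$ are continuous and of bounded variation. The map $(t,\alpha,b)\mapsto\alpha\,m(t,b/\alpha)$ is continuously differentiable where $\alpha>0$ and $b\in\alpha\Omega$. Its partial derivatives are $\alpha\,\partial_tm$, $m-\nabla_xm'\,b/\alpha$ and $\nabla_xm$. Let $\Phi(t)=A(t)\,m(t,c(t))$. For $u<v$ in $I$, the chain rule for continuous functions of bounded variation gives
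\begin{equation}\label{chain}
\Phi(v)-\Phi(u)=\int_u^v\partial_tm(t,c(t))A(t)\,dt-\frac{\E\big[R\,\one\{u<T\le v\}\,(m-r)(T,X)\big]}{\sigma_R^2}.
\end{equation}
We have $\int A\,dt=1$, $\partial_tm$ is bounded, and $|r(t,x)|\le\kappa|x-c(t)|^2/2$. So both terms on the right converge as $(u,v)$ expands to $I$. It remains to show that $\Phi\to0$ along some sequence tending to each endpoint of $I$.

Consider the upper endpoint, and let $Q(t)=\E[|R|\one\{T>t\}]/\sigma_R^2$. This function is continuous, and $Q\ge A>0$ on $I$. Also $(1+|t|)Q(t)\to0$ at the endpoint, because $\E|RT|<\infty$ and $T$ has no atoms. Since $|\Phi|$ is at most a constant times $A\,(1+|t|+|c|^2)$, it is enough to show that $\liminf A|c|^2=0$. If instead $A|c|^2\ge\varepsilon>0$ on a terminal interval $I'$ of $I$, then
\[
\frac{\E[|R|\,|c(T)|^2]}{\sigma_R^2}\ge\varepsilon\int_{I'}\frac{-dQ}{Q}=\infty,
\]
contrary to assumption. The lower endpoint is handled in the same way, using $A(t)=-\E[R\,\one\{T\le t\}]/\sigma_R^2$. Taking limits in \eqref{chain} proves \eqref{curve}.

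If $m$ is nondecreasing in $t$, the first term in \eqref{curve} is nonnegative. The bound on $K(1,\infty)$ now follows from \eqref{dual} and the smoothing in Step 6. \qed

\subsection{Proof of Proposition \ref{price}: The Price of Convex Weights}

(i) The lower bound follows from \eqref{dual} by taking functions of $x$ alone. For the upper bound, let $t_0=\E T$. Write $m\in\M_0$ as $m(t_0,x)+hf(t,x)$, where $f(t_0,x)=0$ and the slopes of $f$ in $t$ lie in $[0,1]$. The first term has coefficient at least $-\kappa Z$. So it suffices to show that $\beta(f)\ge-\bar N$. If $\sigma_\mu=0$, read $\sigma_\Delta/\sigma_\mu$ as $0$ in what follows.

Let $g(t,x)=2f(t,x)-(t-t_0)$ and $W=g(T,X)$. The function $g$ is 1-Lipschitz in $t$ and vanishes at $t_0$. Put $p=\|W-\E[W\mid X]\|_2$ and $q=\|\E[W\mid X]\|_2$. A 1-Lipschitz map does not increase variance, so $p\le\sigma_U$. Since $|W|\le|T-\E T|$, we also have $p^2+q^2\le\sigma_U^2+\sigma_\mu^2$. With $\rho=\sigma_\Delta/\sigma_\mu\le1$, the Cauchy--Schwarz inequality gives
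\begin{align*}
|\E[RW]|\le\sigma_Up+\sigma_\Delta q&=(1-\rho)\,\sigma_Up+\rho\,(\sigma_Up+\sigma_\mu q)\\
&\le(1-\rho)\,\sigma_U^2+\rho\,(\sigma_U^2+\sigma_\mu^2)=\sigma_U^2+\sigma_\Delta\sigma_\mu .
\end{align*}
Hence $2\E[Rf(T,X)]=\sigma_R^2+\E[RW]\ge\sigma_\Delta^2-\sigma_\Delta\sigma_\mu$, as required.

(ii) If $\bar N=0$, the claim follows from the lower bound in (i). So fix $\sigma_U\ge0$ and $0<\sigma_\Delta<\sigma_\mu$. Let $k=\sigma_\mu/\sigma_\Delta$, and define $a,b>0$ by
\[
a^2=\sigma_\Delta^2(1-1/k)/2,\qquad b^2=\sigma_\Delta^2(1+1/k)/2 .
\]
Take disjoint events $E_1$ and $E_2$, each of probability $\varepsilon$. Apply Gram--Schmidt to $1,\one_{E_1},\one_{E_2}$ to obtain orthonormal variables $1,\xi_1,\xi_2$. Then $\|\xi_j-\one_{E_j}/\sqrt\varepsilon\|_2\to0$ as $\varepsilon\to0$. Set
\[
\mu=k(a\xi_1-b\xi_2),\qquad\Delta=-a\xi_1-b\xi_2,\qquad X=\mu-\Delta,\qquad T=\mu+U,
\]
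where $U=\pm\sigma_U$ with equal probabilities, independently of $(\one_{E_1},\one_{E_2})$.

For small $\varepsilon$, $X$ takes three distinct values, so $\E[T\mid X]=\mu$. Also $\E[X\Delta]=k(b^2-a^2)-(a^2+b^2)=0$, so $L(X)=X$. This design therefore has the prescribed values of $\sigma_U$, $\sigma_\Delta$ and $\sigma_\mu$.

Let $f_\varepsilon(t)=(t-\varepsilon^{-1/4})_+$. For small $\varepsilon$, $f_\varepsilon(T)=0$ outside $E_1$. On $E_1$, we have $f_\varepsilon(T)=(ka+o(1))/\sqrt\varepsilon$ and $R=(-a+o(1))/\sqrt\varepsilon$. Thus $\beta(f_\varepsilon)\to-ka^2/\sigma_R^2=-\bar N$. By \eqref{dual}, $K(\kappa,h)\ge-h\beta(f_\varepsilon)$ for every $\kappa>0$. Letting $\kappa\to0$ and then $\varepsilon\to0$ rules out any constant below $\bar N$.

(iii) Let $\omega(t,X)=\E[R\,(\one\{T>t\}-\one\{t_0>t\})\mid X]/\sigma_R^2$. For $m\in\M(\kappa,\infty)$, Fubini's theorem gives
\[
\beta(m)=\E\int\partial_tm(t,X)\,\omega(t,X)\,dt+\frac{\E[\Delta(X)\,m(t_0,X)]}{\sigma_R^2}.
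\]
The last term is at least $-\kappa Z$. By \eqref{dual}, it suffices to show that $\omega\ge0$.

For $t\ge t_0$, we have $\sigma_R^2\omega=\E[R\,\one\{T>t\}\mid X]$. This is nonnegative if $t\ge L(X)$. If $t<L(X)$, then $R<0$ on $\{t_0<T\le t\}$, so it is at least $\E[R\,\one\{T>t_0\}\mid X]\ge0$.

For $t<t_0$, we have $\sigma_R^2\omega=-\E[R\,\one\{T\le t\}\mid X]$. This is nonnegative if $t\le L(X)$. If $t>L(X)$, then $R>0$ on $\{t<T<t_0\}$, so it is at least $-\E[R\,\one\{T<t_0\}\mid X]\ge0$. \qed

\subsection{Proof of Proposition \ref{estimation}: Estimation}

Let $S=(T,1,X')'$, and let $\E_n$ denote the sample mean. Almost surely, $\E_n[SS']$ is eventually nonsingular and converges to $\E[SS']$. Let $\hat\beta(m)$ be the first entry of $\E_n[SS']^{-1}\E_n[S\,m(T,X)]$. Steps 2 and 4, applied to the sample and to the population, give
\[
\hat K(\kappa,h)=\max_{m\in\mathcal F}\{-\hat\beta(m)\},\qquad K(\kappa,h)=\max_{m\in\mathcal F}\{-\beta(m)\}.
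\]
A family of functions that is pointwise continuous in a parameter ranging over a compact metric space, and that has an integrable envelope, obeys the uniform strong law of large numbers \citep[Example 19.8]{vdV}. This applies to $\{S\,m(T,X):m\in\mathcal F\}$, whose envelope $|S|\,(h|T|+\kappa|X|^2/2)$ is integrable. Hence $\sup_{m\in\mathcal F}|\hat\beta(m)-\beta(m)|\to0$ almost surely, and the maxima converge. \qed

\end{document}
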